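\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]

\def\z{{\bf z}}
\def\mm{{\bf M}}
\def\R{{\mathbb R}}
\def\HH{{\cal H}}
\def\EE{{\cal E}}
\def\RR{{\cal R}}

\title{Note on partition of unity estimators\\ and the manifold hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how accurate the regression estimator of \cite{DW} can be when its
partition of unity is chosen in the best way for the marginal measure. Let this
measure be absolutely continuous with respect to the Hausdorff measure $\HH^D$.
We prove that the averaging operators of partitions with $N$ elements can
reproduce the linear functions with the second order error $O(N^{-2/D})$ only if
$D$ is an integer and the measure is concentrated on countably many
$D$-dimensional $C^2$ manifolds. For fractional $D$ a power of $N$ is lost, and
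we find the best possible exponent. The same conclusions hold for the rate
$m^{-4/(4+D)}$, measured at the $m$ sample points, of every smoother whose
weights are symmetric, nonnegative, sum to one and do not depend on the labels.
\end{abstract}

{\bf Keywords:} nonparametric regression, partition of unity, rectifiability,
optimal transport.

Mathematics Subject Classification: 62G08, 41A36, 28A75, 49Q22, 68T05.

\section{Introduction}

Dziedziul and Wolnik \cite{DW} attached a regression estimator to every partition
of unity. They proved that, for any marginal measure, its sample error is
$O(N/m)$, where $N$ is the size of the partition and $m$ is the number of
observations. For indicator functions this removes a logarithm from
\cite{BCDDT}. What remains is the approximation error, which in \cite{DW} is the
subject of an assumption. One prefers overlapping functions, such as hat
functions, to indicators in the hope of second order accuracy. If the inputs
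occupy a set of dimension $D$, the error on smooth functions should then be
$N^{-2/D}$ instead of $N^{-1/D}$, and the risk should be $m^{-4/(4+D)}$.

We ask for which marginal measures this can be achieved by any partition of unity
at all. The partition need not be smooth or local, and it may be designed with
full knowledge of the measure. For measures absolutely continuous with respect to
$\HH^D$ it turns out that a form of the manifold hypothesis is necessary
(Theorem \ref{main}). The obstruction applies to all symmetric averaging methods
with label-independent weights, if the risk is measured at the sample points
(Theorem \ref{smoothers}). Theorems \ref{products} and \ref{manifolds} show that
the exponents and the geometric conclusion are sharp.

\bigskip

We work in the setting of \cite{DW}. The observations
$\z=\{(x_j,y_j)\}_{j=1}^m$ are drawn independently from a probability measure
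$\varrho$ on $X\times[-A,A]$, where $X=[0,1]^d$. The marginal of $\varrho$ on $X$
is denoted by $\mu$, the norm of $L^2(\mu)$ by $\|\cdot\|$, and the regression
function by $f_\varrho$. A {\bf partition of unity} is a finite family
$\mm=\{M_v\}_{v\in T}$ of nonnegative Borel functions on $X$ whose sum is $1$.
It defines the operator and the estimator
\[
Q_{\mm}f=\sum_{v\in T}c_v(f)M_v,\qquad f_{\z}=\sum_{v\in T}c_v(\z)M_v,
\]
where
\[
\varrho_v=\int M_v\,d\mu,\qquad c_v(f)=\frac1{\varrho_v}\int fM_v\,d\mu,\qquad
c_v(\z)=\frac{\sum_j y_jM_v(x_j)}{\sum_j M_v(x_j)},
\]
and $0/0=0$. Elements with $\varrho_v=0$ play no role and will be ignored. It is
proved in \cite[Theorem 1.1]{DW} that
\begin{equation}\label{dw}
E|c_v(\z)-c_v(f_\varrho)|^2\le \frac{CA^2}{m\varrho_v},\qquad
E\|Q_{\mm}f_\varrho-f_{\z}\|^2\le \frac{CA^2|T|}{m}.
\end{equation}

The family has to be chosen without knowing $f_\varrho$. We demand only that it
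serves the $d$ coordinate functions $\ell_1,\dots,\ell_d$ simultaneously. Put
\[
\bar x_v=\frac1{\varrho_v}\int xM_v(x)\,d\mu(x),\qquad
b_{\mm}(x)=x-\sum_{v\in T}\bar x_vM_v(x),
\]
so that the coordinates of $b_{\mm}$ are the functions $\ell_i-Q_{\mm}\ell_i$.
Let
\[
\delta_N=\inf_{|T|\le N}\int|b_{\mm}|\,d\mu .
\]
A lower bound for $\delta_N$ is also a lower bound for the error in $L^2(\mu)$.
Moreover,
\begin{equation}\label{quant}
\sum_{v\in T}\int|x-\bar x_v|^2M_v\,d\mu=\int\langle b_{\mm}(x),x\rangle\,d\mu
\le\sqrt d\int|b_{\mm}|\,d\mu .
\end{equation}
By Taylor's formula it follows that $\delta_N$ is comparable with the best
$L^1(\mu)$ error of the operators $Q_{\mm}$, $|T|\le N$, over the whole unit ball
of $C^2$.

A set is called {\bf $C^2$-rectifiable of dimension $D$}, where $D$ is an
integer, if it is covered by countably many $D$-dimensional $C^2$ submanifolds of
$\R^d$ and a set of $\HH^D$ measure zero. A measure is {\bf $D$-regular} if every
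ball of radius $r\le1$ centred on its support has measure comparable with $r^D$.
The letters $c,C$ stand for positive constants which do not depend on $N$ or $m$.
We shall use three known facts.

\begin{itemize}
\item[(F1)] Let $\Omega=(0,1)^d$. There is a convex function $\psi$ on $\Omega$
whose gradient maps the Lebesgue measure on $\Omega$ to $\mu$ (Brenier \cite{Br},
McCann \cite{Mc}).
\item[(F2)] If $\varphi:\R^d\to\R$ is convex and $0<D<d$ is an integer, then the
set of points at which the subdifferential $\partial\varphi(x)$ has dimension at
least $d-D$ is $C^2$-rectifiable of dimension $D$ (Alberti \cite{Al}).
\item[(F3)] The set of points $x$ with $\sup_{r>0}r^{-D}\mu(B(x,r))=\infty$ has
$\HH^D$ measure zero (see \cite[Theorem 6.9]{Ma}).
\end{itemize}

For a real number $0<D\le d$ write $D=k+\gamma$, where $k\ge0$ is an integer and
$0<\gamma\le1$, and define $s(D)$ by
\[
\frac1{s(D)}=\frac k2+\frac{\gamma}{1+\gamma}.
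\]
Thus $s(D)=2/D$ when $D$ is an integer, and $s(D)<2/D$ otherwise.

\bigskip

We can now state our principal theorem.

\begin{theorem}\label{main}
Let $\mu$ be any Borel probability measure on $X$ and let $0<D\le d$.
\begin{itemize}
\item[(a)] If $\mu$ is not concentrated on a set of $\HH^D$ measure zero, then
$\delta_N\ge cN^{-s(D)}$ for all $N$, with $c=c(\mu,D)>0$.
\item[(b)] If $D$ is an integer and $\mu$ is not concentrated on a
$C^2$-rectifiable set of dimension $D$, then $N^{2/D}\delta_N\to\infty$.
\end{itemize}
In particular, if $\mu\ll\HH^D$ and $\liminf N^{2/D}\delta_N<\infty$, then $D$ is
an integer and $\mu$ is concentrated on countably many $D$-dimensional $C^2$
submanifolds.
\end{theorem}

\noindent
The weaker bound $\delta_N\ge cN^{-2/D}$ in (a) follows from (\ref{quant}) and
the usual lower bound for the quantization error \cite{GL}. It is the counterpart
of Korovkin's second order barrier for positive operators \cite{Ko}, and it says
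nothing about the geometry of $\mu$. Second order accuracy of averaging methods
is normally derived from assumptions on $\mu$; see \cite{MGS} for Mondrian
forests and \cite{BP} for kernels on manifolds. The closest results in the
opposite direction that we know concern one fixed average, the centre of mass of
a ball. For integer $D$ and measures with positive and finite upper
$D$-density, a square function built from it characterizes first order
rectifiability (Mayboroda and Volberg \cite{MV}, Villa \cite{Vi}). In Theorem
\ref{main} the averages are arbitrary, a subsequence of $N$ suffices, and the
conclusion is of second order. That conclusion fails, for every $\alpha<1$, for
some measures carried by $C^{1,\alpha}$ manifolds \cite{AS}. Part (b) may be seen
as a statistical relative of the rectifiability theorems for varifolds of Allard
\cite{All} and Menne \cite{Me}.

In the proof we test $b_{\mm}$ against the gradient of a transport potential.
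This idea comes from transport proofs of isoperimetric and related inequalities
\cite{Ca,Se,BE}. The duality between the two boxes in Step 2 is familiar from the
theory of the Monge--Amp\`ere equation, and so is the device of adding a
quadratic term to the potential (see \cite{Mo}).

\medskip

\noindent
{\sc Proof}. {\it Step 1. A coupling.} Take $\psi$ from (F1). Its gradient lies
in $X$ almost everywhere, so $\psi$ is Lipschitz and
\[
\varphi(x)=\sup_{u\in\Omega}\big(\langle x,u\rangle-\psi(u)\big)
\]
is a finite convex function on $\R^d$. The function
\[
G(x,u)=\varphi(x)+\psi(u)-\langle x,u\rangle
\]
is nonnegative. Let $\Gamma$ be its zero set in $X\times\Omega$. If
$(x,u)\in\Gamma$, then $u\in\partial\varphi(x)$. Let $\pi$ be the law of
$(\nabla\psi(u),u)$, where $u$ is uniform on $\Omega$. Then $\pi(\Gamma)=1$, and
the marginals of $\pi$ are $\mu$ and the Lebesgue measure on $\Omega$.

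For a probability measure $\nu$ on $\Gamma$ with barycentre $(\bar x,\bar u)$ put
\[
g(\nu)=\int\langle x-\bar x,u-\bar u\rangle\,d\nu,
\]
\[
\EE(\nu)=\int\langle x-\bar x,x+u\rangle\,d\nu=\int|x-\bar x|^2d\nu+g(\nu).
\]
Let $(x,u)$ and $(x',u')$ be independent with law $\nu$, and let $G'=G(x,u')$.
Since $G(x,u)=0$, we have $EG'=g(\nu)$. In particular $g(\nu)\ge0$. Furthermore,
\[
-\langle x-\bar x,u'-\bar u\rangle=G'-E(G'|x)-E(G'|u')+EG'.
\]
Each of the four variables on the right is nonnegative and has mean $g(\nu)$.
Hence
\begin{equation}\label{polar}
E|\langle x-\bar x,u'-\bar u\rangle|\le4g(\nu).
\end{equation}

{\it Step 2. Boxes.} For $t>0$, a {\bf $t$-box} is a set of the form
\[
K=\Big\{(x,u):\ |\langle x-x_0,e_i\rangle|\le \frac t{w_i},\ \
|\langle u-u_0,e_i\rangle|\le w_i,\ \ i=1,\dots,d\Big\},
\]
where $x_0,u_0\in\R^d$, the vectors $e_i$ are orthonormal and
$\sqrt t\le w_1\le\dots\le w_d$. We claim that for $\tau>0$ and
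$0<\varepsilon<1$
\begin{equation}\label{onebox}
\EE(\nu)\le\tau\ \Longrightarrow\ \nu(K)\ge1-\varepsilon
\ \mbox{ for some $t$-box $K$ with } t=100d^3\tau/\varepsilon^2 .
\end{equation}
Consider the norm
\[
p(y)=\int|\langle y,u-\bar u\rangle|\,d\nu+\sqrt\tau\,|y|,\qquad y\in\R^d .
\]
By (\ref{polar}) and the Cauchy--Schwarz inequality,
$\int p(x-\bar x)\,d\nu\le5\tau$. John's ellipsoid theorem gives an orthonormal
basis $e_1,\dots,e_d$ and numbers $0<\lambda_1\le\dots\le\lambda_d$ such that
\[
p(y)\le\Big(\sum_i\lambda_i^2\langle y,e_i\rangle^2\Big)^{1/2}\le\sqrt d\,p(y).
\]
We use the left inequality for $y=e_i$ and the right one for $y=x-\bar x$, and
obtain
\[
\lambda_i\ge\sqrt\tau,\qquad
\int|\langle u-\bar u,e_i\rangle|\,d\nu\le\lambda_i,\qquad
\int|\langle x-\bar x,e_i\rangle|\,d\nu\le\frac{5\sqrt d\,\tau}{\lambda_i}.
\]
Let $\Lambda=10d^{3/2}/\varepsilon$, $w_i=\Lambda\lambda_i$ and
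$t=\Lambda^2\tau$. These numbers define a $t$-box centred at $(\bar x,\bar u)$.
By Markov's inequality each of its $2d$ conditions fails with probability at most
$\varepsilon/(2d)$. This proves (\ref{onebox}).

Now let $\nu_v$ be probability measures on $\Gamma$, and let $p_v\ge0$ be weights
with sum one such that $\sum_vp_v\EE(\nu_v)\le\tau$. The indices with
$\EE(\nu_v)>\tau/\varepsilon$ have total weight at most $\varepsilon$. Applying
(\ref{onebox}) to the other indices, we find $t$-boxes $K_v$ such that
\begin{equation}\label{boxes}
\sum_vp_v\nu_v(K_v)\ge1-2\varepsilon,\qquad t=100d^3\tau/\varepsilon^3 .
\end{equation}

{\it Step 3. Counting.} Fix a Borel set $F\subset X$ with $a=\mu(F)>0$, and put
\[
\widehat F=F\times\Omega,\qquad
\omega(t)=\sup\{\pi(K\cap\widehat F):\ K\mbox{ is a $t$-box}\}.
\]
Let $\delta>\delta_N$, and choose $\mm$ with $|T|\le N$ and
$\int|b_{\mm}|\,d\mu\le\delta$. Define $d\nu_v=M_v(x)\,d\pi/\varrho_v$. Then
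$\sum_v\varrho_v\nu_v=\pi$ and
\[
\sum_v\varrho_v\EE(\nu_v)=\sum_v\int\langle x-\bar x_v,x+u\rangle M_v(x)\,d\pi
=\int\langle b_{\mm}(x),x+u\rangle\,d\pi\le2\sqrt d\,\delta .
\]
Inequality (\ref{boxes}) with $\varepsilon=a/4$ gives
$\sum_v\varrho_v\nu_v(K_v\cap\widehat F)\ge a/2$. Since $\varrho_v\nu_v\le\pi$,
we conclude that
\begin{equation}\label{count}
N\omega(C\delta)\ge a/2\qquad\mbox{for all }\delta>\delta_N,
\end{equation}
where $C$ depends only on $d$ and $a$.

{\it Step 4. Proof of (a).} By (F3) and the assumption, there are a compact set
$F$ of positive measure and a constant $L$ such that
\begin{equation}\label{frostman}
\mu(F\cap B(x,r))\le Lr^D\qquad\mbox{for all }x\in\R^d,\ r>0 .
\end{equation}
Let $K$ be a $t$-box and $q=\pi(K\cap\widehat F)$. Put $h_i=t/w_i$ and
$H=h_1\cdots h_k$, with $H=1$ if $k=0$. Then $\sqrt t\ge h_1\ge\dots\ge h_d$ and
$H\le t^{k/2}$. The projection of $K$ on the $x$-space is covered by
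$CHh_{k+1}^{-k}$ balls of radius $h_{k+1}$, so
\begin{equation}\label{xside}
q\le CHh_{k+1}^{\gamma}.
\end{equation}
The projection of $K$ on the $u$-space meets the bounded set $\Omega$ in a set of
volume at most $Cw_1\cdots w_{k+1}$, so
\begin{equation}\label{uside}
q\le \frac{Ct^{k+1}}{Hh_{k+1}} .
\end{equation}
Multiplying (\ref{xside}) by the power $\gamma$ of (\ref{uside}), we get
\[
q^{1+\gamma}\le CH^{1-\gamma}t^{(k+1)\gamma}\le Ct^{k(1+\gamma)/2+\gamma}.
\]
This means that
\begin{equation}\label{omegaa}
\omega(t)\le Ct^{1/s(D)},\qquad t>0,
\end{equation}
and (a) follows from (\ref{count}).

{\it Step 5. Proof of (b).} The assumption forces $D<d$. By (F2) and (F3) we can
choose the compact set $F$ of positive measure so that, in addition to
(\ref{frostman}), for each $x\in F$ the set $\partial\varphi(x)$ lies in an
affine plane $P_x$ of dimension $d-D-1$.

Fix $\eta>0$. The subdifferential of a finite convex function is upper
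semicontinuous. Therefore each $x\in F$ has a neighbourhood in which all
subgradients of $\varphi$ are within distance $\eta$ of $P_x$. The projection of
a $t$-box on the $x$-space has diameter at most $2\sqrt{dt}$. By compactness of
$F$, if $t$ is small enough, every such projection that meets $F$ lies in one of
these neighbourhoods, say that of $x$.

The vectors $e_1,\dots,e_D$ of the box and the directions of $P_x$ span a space
of dimension at most $d-1$. Let $e$ be a unit vector orthogonal to this space. On
$K\cap\Gamma$ the coordinate $\langle u,e\rangle$ stays in an interval of length
$2\eta$, and the coordinates $\langle u,e_i\rangle$, $i\le D$, stay in intervals
of lengths $2w_i$. Hence
\[
q\le C\eta\,w_1\cdots w_D .
\]
On the other hand, (\ref{xside}) with $\gamma=1$ reads $q\le Ch_1\cdots h_D$.
Thus $q^2\le C\eta\,t^D$, with $C$ independent of $\eta$. We have shown that
\begin{equation}\label{omegab}
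\omega(t)=o(t^{D/2})\qquad\mbox{as }t\to0 .
\end{equation}
If $N^{2/D}\delta_N$ were bounded along a subsequence, (\ref{omegab}) would
contradict (\ref{count}). This proves (b).

If $\mu\ll\HH^D$, then (a) applies, and $\liminf N^{2/D}\delta_N<\infty$ is
possible only when $s(D)=2/D$. So $D$ is an integer, and the last assertion of
the theorem follows from (b). \hfill$\Box$

\vskip 1cm

Together with (\ref{dw}), Theorem \ref{main} limits the rates that the scheme of
\cite{DW} can deliver. Under the assumption of (a), for every family with $N$
elements and for at least one of the regression functions $f_\varrho=\ell_i$,
\[
E\|f_\varrho-f_{\z}\|^2+\frac Nm\ \ge\ c\Big(\delta_N^2+\frac Nm\Big)
\ \ge\ c\,m^{-\frac{2s(D)}{1+2s(D)}} .
\]
One might try to escape this by using a very large family whose sample error is
far below $N/m$, as random forests do, or by fitting the family to the observed
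inputs. The next theorem rules out both for the risk at the sample points.

Let $y_j=f_\varrho(x_j)+\xi_j$, where the $\xi_j$ are independent copies of a
bounded centred variable with variance $\sigma^2>0$, independent of the inputs. A
{\bf symmetric smoother} predicts $(Wy)_i=\sum_jW_{ij}y_j$ at the point $x_i$,
where
\[
W_{ij}=W_{ji}\ge0,\qquad\sum_jW_{ij}=1 .
\]
The matrix $W$ may depend in any measurable way on $x_1,\dots,x_m$ and on
independent randomness, and it may be designed for the given $\mu$ and $\sigma$.
It may not depend on the labels or on $f_\varrho$. The estimator $f_{\z}$ is of
this form for a family of any size, also one selected from the inputs, with
\[
W_{ij}=\sum_{v\in T}\frac{M_v(x_i)M_v(x_j)}{\sum_lM_v(x_l)} .
\]
So is a forest whose trees use the whole sample and are grown without the labels.
So are $(I+\lambda{\cal L})^{-1}$ and $e^{-\lambda{\cal L}}$, $\lambda>0$, where
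${\cal L}$ is the unnormalized Laplacian of any undirected graph with nonnegative
weights built from the inputs. Define
\[
\RR_m=\inf_W\ \max_{f_\varrho\in\{\ell_1,\dots,\ell_d\}}\
E\,\frac1m\sum_{i=1}^m\big((Wy)_i-f_\varrho(x_i)\big)^2,
\]
where the infimum is over all symmetric smoothers.

\begin{theorem}\label{smoothers}
Under the assumption of Theorem \ref{main}(a),
\[
\RR_m\ge c\,m^{-\frac{2s(D)}{1+2s(D)}}.
\]
Under the assumption of Theorem \ref{main}(b), $m^{4/(4+D)}\RR_m\to\infty$.
\end{theorem}

\noindent
For comparison, let $\mu$ be any $D$-regular measure. The least squares fit by
affine functions on the cubes of a grid of side $h$ is an orthogonal projection
of rank $O(h^{-D})$. For $f_\varrho\in C^2$ its risk at the sample points is
$O(h^4+h^{-D}/m)$, which is $O(m^{-4/(4+D)})$ for the best $h$. Its matrix is
symmetric and its rows sum to one. So the loss in Theorem \ref{smoothers}
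disappears once negative weights are allowed. Symmetry is also used in the proof,
and we make no claim about nonsymmetric weights, such as those of a general
Nadaraya--Watson estimator.

\medskip

\noindent
{\sc Proof}. Let $F$, $a$ and $\omega$ be as in Step 3. Write
$|W|^2=\sum_{i,j}W_{ij}^2$. Since $|W|^2\ge1$, we have $\RR_m\ge\sigma^2/m>0$.
Take a smoother whose risk is at most $2\RR_m$, and put
\[
b=\frac1m\sum_i|x_i-(Wx)_i|,\qquad (Wx)_i=\sum_jW_{ij}x_j .
\]
Splitting the risk into bias and variance, we get $Eb^2\le2d\RR_m$ and
$E|W|^2\le2m\RR_m/\sigma^2$. Hence with probability at least $1/2$
\begin{equation}\label{event1}
b^2\le8d\RR_m,\qquad |W|^2\le8m\RR_m/\sigma^2 .
\end{equation}

Enlarge the probability space by variables $u_j$ so that the pairs $(x_j,u_j)$
are independent with law $\pi$. Let $\pi_m$ be their empirical measure. A box is
an intersection of $4d$ half-spaces of $\R^{2d}$, so the sets $K\cap\widehat F$
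form a class whose Vapnik--Chervonenkis dimension is bounded in terms of $d$. By
the relative deviation inequality for such classes \cite[Theorem 5.1]{BBL} and
the law of large numbers, with probability tending to one
\begin{equation}\label{event2}
\pi_m(\widehat F)\ge\frac a2,\qquad
\pi_m(K\cap\widehat F)\le2\pi(K\cap\widehat F)+C\frac{\log m}m
\quad\mbox{for all boxes }K .
\end{equation}
For large $m$ we can therefore fix an outcome for which (\ref{event1}) and
(\ref{event2}) hold and all pairs $(x_j,u_j)$ lie in $\Gamma$.

Let $\nu_i$ be the measure which gives weight $W_{ij}$ to the pair $(x_j,u_j)$.
By the symmetry of $W$ we have $\frac1m\sum_i\nu_i=\pi_m$ and
\[
\frac1m\sum_i\EE(\nu_i)=\frac1m\sum_{i,j}W_{ij}\langle x_j-(Wx)_i,x_j+u_j\rangle
=\frac1m\sum_j\langle x_j-(W^2x)_j,x_j+u_j\rangle .
\]
Since $I-W^2=(I+W)(I-W)$ and $W$ is a contraction in the $\ell^1$ norm, the right
side is at most $4\sqrt d\,b\le C\sqrt{\RR_m}$. Inequality (\ref{boxes}) with
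$\varepsilon=a/8$ now gives $t$-boxes $K_i$, with $t=C\sqrt{\RR_m}$, such that
\[
\frac a4\le\frac1m\sum_i\nu_i(K_i\cap\widehat F)
\le\frac{|W|}m\Big(\sum_im\,\pi_m(K_i\cap\widehat F)\Big)^{1/2}
\le|W|\Big(2\omega(t)+C\frac{\log m}m\Big)^{1/2}.
\]
The middle step is the Cauchy--Schwarz inequality. Using (\ref{event1}) again, we
obtain for all large $m$
\begin{equation}\label{risk}
m\RR_m\,\omega\big(C\sqrt{\RR_m}\big)+\RR_m\log m\ge c .
\end{equation}

Take $F$ from Step 4. By (\ref{omegaa}), either $\RR_m\ge c/\log m$ or
$\RR_m^{1+1/(2s(D))}\ge c/m$, and the first assertion follows. Next take $F$ from
Step 5. If $\RR_m=O(m^{-4/(4+D)})$ along a subsequence, then by (\ref{omegab})
the left side of (\ref{risk}) tends to zero along it, which is impossible.
\hfill$\Box$

\vskip 1cm

We turn to sharpness. For products of regular measures both $\delta_N$ and
$\RR_m$ can be determined up to constants. By a $0$-regular measure we mean a
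point mass.

\begin{theorem}\label{products}
Let $\mu=\mu_1\otimes\dots\otimes\mu_d$, where $\mu_i$ is a $\gamma_i$-regular
probability measure on $[0,1]$, $0\le\gamma_i\le1$, and not all $\gamma_i$ are
zero. Define $s$ by
\[
\frac1s=\sum_{i=1}^d\frac{\gamma_i}{1+\gamma_i}.
\]
Then $\delta_N\asymp N^{-s}$ and $\RR_m\asymp m^{-2s/(1+2s)}$. Moreover, for
every $N$ there is a partition of unity with at most $N$ elements such that
$|b_{\mm}|\le CN^{-s}$ on the support of $\mu$.
\end{theorem}

\noindent
Such a measure is $D$-regular with $D=\sum\gamma_i$. The exponents
$(1,\dots,1,\gamma,0,\dots,0)$ give $s=s(D)$, so the powers in Theorems
\ref{main}(a) and \ref{smoothers} cannot be improved for any $D$. The choice
$\gamma_i=D/d$ gives $s=1/D+1/d$. When $d$ is large this is hardly better than
the exponent $1/D$ of piecewise constants. For example, on the four-corner Cantor
set, which is $1$-regular, $\RR_m$ has order $m^{-3/4}$ rather than $m^{-4/5}$.
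The exponents $(1-\eta,\eta)$ give $1$-regular measures which charge no $C^1$
curve, with $s$ as close to $2$ as we wish. So it is the exact rate that forces
the manifold structure. The number $\gamma/(1+\gamma)$ is also known as the
spectral exponent of a self-similar string \cite{SV}.

\medskip

\noindent
{\sc Proof}. Let $\Phi_i$ be the distribution function of $\mu_i$, and denote
coordinates by upper indices. In Step 1 we may take
$\psi(u)=\sum_i\int_0^{u^i}\Phi_i^{-1}$, where $\Phi_i^{-1}$ is the quantile
function. Then $\pi$ is concentrated on a set on which $u^i=\Phi_i(x^i)$ if
$\gamma_i>0$, and $x^i$ is constant if $\gamma_i=0$. For $\gamma_i>0$ the
function $\Phi_i$ is nondecreasing and H\"older continuous with exponent
$\gamma_i$. Hence two points $(x,u)$, $(\tilde x,\tilde u)$ of this set which lie
in one $t$-box satisfy
\[
c\sum_{\gamma_i>0}|u^i-\tilde u^i|^{1+1/\gamma_i}
\le\langle x-\tilde x,u-\tilde u\rangle\le4dt .
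\]
So $|u^i-\tilde u^i|\le Ct^{\gamma_i/(1+\gamma_i)}$, and for $F=X$ we get
$\omega(t)\le Ct^{1/s}$. Both lower bounds follow from (\ref{count}) and
(\ref{risk}).

For the upper bound, consider first one $\gamma$-regular measure $\mu$ on
$[0,1]$, with $\gamma>0$ and distribution function $\Phi$. Given a small
$\delta>0$, put $h=\delta^{1/(1+\gamma)}$ and $n=h^{-\gamma}$, so that
$\delta=h/n$. We shall find $O(n)$ hat functions such that
$|b_{\mm}|\le C\delta$ on the support. Let $[\alpha,\beta]$ be the convex hull of
the support and let $w(p)=\min(p,1-p)$. For $t<t'$ put
\[
J(t,t')=\int_t^{t'}\frac{(x-t)(t'-x)}{t'-t}\,d\mu(x),\qquad
P(t,t')=\frac1{t'-t}\int_t^{t'}\Phi(x)\,dx .
\]
By regularity there is $C_0\ge1$ such that for $\alpha<t<\beta-C_0\delta$
\[
J(t,2)\ge\frac12\int_t^\beta(x-t)\,d\mu\ge c(\beta-t)^{1+\gamma}
\ge\delta(1-\Phi(t))\ge\delta w(P(t,2)).
\]
As $t'\downarrow t$, we have $J(t,t')\to0$ and $w(P(t,t'))\to w(\Phi(t))>0$. We
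start from $t_0=\alpha+\delta$. As long as $t_v<\beta-C_0\delta$, continuity
allows us to choose $t_{v+1}\in(t_v,2]$ such that
\begin{equation}\label{knots}
J_v=\delta w(P_v),\qquad\mbox{where }J_v=J(t_v,t_{v+1}),\ \ P_v=P(t_v,t_{v+1}).
\end{equation}
Here $0<P_v<1$, so each interval $I_v=[t_v,t_{v+1}]$ has positive measure.

Let us count the intervals. For $j\ge1$ call the two intervals
\[
\{2^{-j-1}\le\Phi\le2^{-j}\},\qquad\{2^{-j-1}\le1-\Phi\le2^{-j}\}
\]
zones of level $j$. If $I_v$ lies in such a zone, then
$|I_v|\,\mu(I_v)\ge4J_v\ge\delta2^{-j}$. Therefore
\[
\mu(I_v)\ge2^{-j/2}/n\qquad\mbox{or}\qquad|I_v|\ge r:=h2^{-j/2}.
\]
The zone contains at most $n2^{-j/2}$ intervals of the first kind. Choose a point
of the support in every second interval of the second kind. The open intervals of
radius $r/2$ about these points are disjoint and have measure at least
$cr^\gamma$, and all but two of them lie in the zone. So the number of intervals
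of the second kind is at most $C(1+2^{-j}r^{-\gamma})\le C(1+n2^{-j/2})$.

Every $I_v$, except a final one, lies in $[\alpha+\delta,\beta-\delta]$. There
$w(\Phi)\ge c\delta^\gamma$, so this range is covered by $O(\log n)$ zones. An
interval $I_v$ in this range which lies in none of these zones has an endpoint of
one of them in its interior. Summing over the zones, we see that the construction
stops at a knot $t_q\ge\beta-C_0\delta$ with $q\le Cn$.

Let $M_0,\dots,M_q$ be the hat functions with knots $t_0,\dots,t_q$, where
$M_0=1$ to the left of $t_0$ and $M_q=1$ to the right of $t_q$. Put $P_{-1}=0$,
$P_q=1$ and $J_{-1}=J_q=0$, so that $J_v=\delta w(P_v)$ for these indices too. We
have $P_v=\int(M_0+\dots+M_v)\,d\mu$, hence $\varrho_v=P_v-P_{v-1}$. For $0<v<q$,
\[
\varrho_v(\bar x_v-t_v)=\int(x-t_v)M_v\,d\mu=J_v-J_{v-1}.
\]
For $v=0$ and $v=q$ there is an additional term, coming from outside
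$[t_0,t_q]$, of modulus at most $C_0\delta\varrho_v$. Since $w$ is
$1$-Lipschitz, (\ref{knots}) gives $|J_v-J_{v-1}|\le\delta\varrho_v$. Thus
$|\bar x_v-t_v|\le(1+C_0)\delta$ for all $v$. As
$|x-\sum_vt_vM_v(x)|\le C_0\delta$ on $[\alpha,\beta]$, we get
$|b_{\mm}|\le(1+2C_0)\delta$ there.

For the product measure take the tensor product of these families, with the
single function $1$ in the directions where $\gamma_i=0$. It has
$O(\delta^{-1/s})$ elements, and $Q_{\mm}\ell_i$ is computed from the $i$th
factor alone. Choosing $\delta=CN^{-s}$, we get $|b_{\mm}|\le CN^{-s}$ for large
$N$. For the remaining $N$ the family $\{1\}$ will do.

It remains to bound $\RR_m$ from above. Write $c_v=c_v(f_\varrho)$ and
$Z_v=\frac1m\sum_j(y_j-c_v)M_v(x_j)$. Then $EZ_v=0$ and
$EZ_v^2\le C\varrho_v/m$. By convexity,
\[
\frac1m\sum_j|f_{\z}(x_j)-Q_{\mm}f_\varrho(x_j)|^2
\le\sum_v|c_v(\z)-c_v|^2\,\frac1m\sum_jM_v(x_j)=\sum_v|Z_v|\,|c_v(\z)-c_v| .
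\]
By (\ref{dw}) and the Cauchy--Schwarz inequality the last sum has expectation
$O(N/m)$. Hence $\RR_m\le C(N^{-2s}+N/m)$, and we take $N=[m^{1/(1+2s)}]$.
\hfill$\Box$

\vskip 1cm

Lastly, we check that nothing more can be said about the set which carries $\mu$
in Theorem \ref{main}. Every countable union of $C^2$ manifolds in $X$ does
occur, and the second order rate then holds for all $C^2$ regression functions.
We prove this for a suitable measure on the union, not for every measure on it.

\begin{theorem}\label{manifolds}
Let $1\le D\le d$ be an integer and let $S\subset X$ be a nonempty countable
union of $D$-dimensional $C^2$ submanifolds. There is a probability measure $\mu$
with the same null sets as the restriction of $\HH^D$ to $S$, such that for every
$N$ some partition of unity with at most $N$ elements satisfies
\[
\|f-Q_{\mm}f\|\le CN^{-2/D}\|f\|_{C^2}\qquad\mbox{for all }f\in C^2(X).
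\]
For this marginal, $f_\varrho\in C^2(X)$ and $N=[m^{D/(4+D)}]$, we have
$E\|f_\varrho-f_{\z}\|^2=O(m^{-4/(4+D)})$.
\end{theorem}

\noindent
{\sc Proof}. Write $S$ as the union of sets $\kappa_j([-1,1]^D)$, $j=1,2,\dots$,
where the $\kappa_j$ are $C^2$ embeddings. Let $\Theta$ be the disjoint union of
copies $\Theta_j$ of the torus $(\R/2\pi{\mathbb Z})^D$. Give $\Theta_j$ the
uniform measure of total mass $p_j>0$, where $\sum p_j=1$. Define
$\Psi:\Theta\to X$ by
\[
\Psi(\theta)=\kappa_j(\cos\theta^1,\dots,\cos\theta^D),\qquad\theta\in\Theta_j,
\]
and let $\mu$ be the law of $\Psi$. It has the required null sets.

Put $n_j=[(2^{-j}N)^{1/D}]$. If $n_j\ge1$, we use on $\Theta_j$ the tensor
products of periodic hat functions with $n_j$ equally spaced knots (the function
$1$ if $n_j=1$). One more element is the indicator of all the remaining tori.
Since $\sum n_j^D<N$, we obtain a partition of unity $\{\widetilde M_v\}$ on
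$\Theta$ with at most $N$ elements. Let $\widetilde Q$ be its operator.

Each hat function is symmetric about its knot. So for a $C^2$ function on
$\Theta_j$ the coefficients of $\widetilde Q$ differ from the values at the knots
by $O(n_j^{-2})$, and the error of multilinear interpolation has the same order.
Consequently
\[
|f\circ\Psi-\widetilde Q(f\circ\Psi)|\le C_jN^{-2/D}\|f\|_{C^2}
\quad\mbox{on }\Theta_j,
\]
where $C_j$ does not depend on $N$, $f$ or the weights $p_i$. This also covers
the case $n_j=0$, in which $N<2^j$ and the left side is at most $2\sup|f|$. We
choose the weights so that $\sum p_jC_j^2<\infty$.

Now define $M_v(x)=E(\widetilde M_v\,|\,\Psi=x)$. After a change on a $\mu$-null
set these functions form a partition of unity on $X$. The number $c_v(f)$ equals
the corresponding coefficient of $f\circ\Psi$ on $\Theta$, and therefore
\[
(f-Q_{\mm}f)\circ\Psi=E\big(f\circ\Psi-\widetilde Q(f\circ\Psi)\,\big|\,\Psi\big).
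\]
Conditional expectation does not increase the $L^2$ norm, which gives the first
assertion. The second follows from it and (\ref{dw}). \hfill$\Box$

\end{document}
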